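# A short proof of complete consistency for weighted regression estimators with negatively superadditive dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Shen, Zhang and Volodin proved that the weighted estimator of a fixed design regression function is completely consistent at continuity points when the errors are centered, negatively superadditive dependent (NSD) and stochastically dominated by a variable $X$ with $E|X|^{1+1/r}<\infty$ for some $r>0$, and the weights satisfy three standard conditions and are uniformly $O(n^{-r})$. We give a short proof of this theorem under the same assumptions, starting from the definition of NSD. It rests on one elementary inequality for a function of a real variable, Markov's inequality and a count of the large weights. No Rosenthal or Fuk–Nagaev inequality is quoted, and no truncated moment is estimated in it. The other three theorems of the same authors also receive short proofs.

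**Keywords** Complete consistency · Negatively superadditive dependent random variables · Weighted sums · Weak law of large numbers

## 1 Introduction

All random variables below are defined on a probability space $(\Omega,\mathcal F,P)$. Following Hsu and Robbins (1947), we say that $Z_n$ converges completely to a constant $c$ if $\sum_n P(|Z_n-c|>\epsilon)<\infty$ for every $\epsilon>0$. Our aim is to simplify the proof of a theorem of this kind, Theorem 3.3 of Shen et al. (2015). We begin with the notion of dependence that it uses.

**Definition 1.1** (Kemperman 1977) Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. A map $\phi:\mathbb R^n\to\mathbb R$ is *superadditive* when
$$\phi(\mathbf x\vee\mathbf y)+\phi(\mathbf x\wedge\mathbf y)\ge\phi(\mathbf x)+\phi(\mathbf y),\qquad \mathbf x,\mathbf y\in\mathbb R^n.$$

**Definition 1.2** (Hu 2000) Let $X_1^*,\dots,X_n^*$ be independent, with $X_i^*$ distributed as $X_i$. The vector $(X_1,\dots,X_n)$ is *negatively superadditive dependent* (NSD) when
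$$E\phi(X_1,\dots,X_n)\le E\phi(X_1^*,\dots,X_n^*)\tag{1.1}$$
for every superadditive $\phi$ for which both sides exist. A sequence is NSD when all its initial segments are.

This class contains the negatively associated sequences (Christofides and Vaggelatou 2004). For independent variables, the probabilistic content of the theorem goes back to Pruitt (1966) and Rohatgi (1971). Related results for negatively dependent arrays were obtained by Taylor et al. (2002) and Sung (2011).

Shen et al. (2015) truncate the summands, estimate the truncated means and apply a Rosenthal-type inequality of high order. They then separate the cases $r\le1$ and $r>1$, group the weights by size and rearrange several triple series. The shortest earlier route known to us uses the inequality of Fuk and Nagaev (1971) instead. Lagodowski (2014, Lemma 2.5 and Theorem 3.3) quotes its version for negatively dependent variables, eliminates the truncated means that occur in it, and obtains a tail bound and a criterion for complete convergence. On that route the main work lies in the quoted inequality.

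We show that this work can be avoided. Lemma 2.2 below is, up to constants, a form of Lagodowski's tail bound, and the idea of applying an exponential Markov inequality to summands capped from above is that of Fuk and Nagaev. The simplification is to majorize the capped exponential, on the whole line, by an expression in the *uncapped* variable. The linear term then has mean exactly zero, and a suitable base bounds the exponential moment by $e$. No truncated mean or moment appears, and there is no parameter to optimize. The theorems themselves are those of Shen et al. (2015), and we keep their numbers.

Section 2 contains two lemmas. Section 3 treats the regression model, the main result being Theorem 3.3, and Section 4 treats the weak law of large numbers. The letter $C$ stands for a finite constant, independent of $n$ and $i$, whose value may change from line to line. The indicator of an event $D$ is $I(D)$.

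## 2 Preliminaries

Dependence enters only through the following standard fact, whose proof we include.

**Lemma 2.1** *Let $(X_1,\dots,X_n)$ be NSD and $J\subset\{1,\dots,n\}$. If $f_i$, $i\in J$, are bounded nonnegative functions, all nondecreasing or all nonincreasing, then*
$$E\prod_{i\in J}f_i(X_i)\le\prod_{i\in J}Ef_i(X_i).$$

*Proof* Let $\phi(\mathbf x)=\prod_{i\in J}f_i(x_i)$. Given $\mathbf x$ and $\mathbf y$, write $\phi=FG$, where $F$ collects the factors with $x_i\ge y_i$ and $G$ the others. Then
$$\phi(\mathbf x\vee\mathbf y)+\phi(\mathbf x\wedge\mathbf y)-\phi(\mathbf x)-\phi(\mathbf y)=\big(F(\mathbf x)-F(\mathbf y)\big)\big(G(\mathbf y)-G(\mathbf x)\big)\ge0,$$
because the two differences have the same sign. So (1.1) applies to $\phi$. □

The next lemma takes the place of the Rosenthal-type inequality.

**Lemma 2.2** *Let $(X_1,\dots,X_n)$ be NSD with mean zero, let $a_1,\dots,a_n$ be real, and put $V=\sum_{i=1}^nE|a_iX_i|^s$, where $1\le s\le2$. Then for every $k>0$,*
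$$P\left(\Big|\sum_{i=1}^na_iX_i\Big|>2k\right)\le\sum_{i=1}^nP(|a_iX_i|>1)+4eV^k.\tag{2.1}$$

*Proof* The claim is trivial unless $0<V<1$. Put $\lambda=1/V>1$. For all real $u$,
$$f(u):=\lambda^{\min(u,1)}\le1+u\ln\lambda+\lambda|u|^s.\tag{2.2}$$
For $|u|\le1$, expand $e^{u\ln\lambda}$ in its power series and use $|u|^j\le|u|^s$ for $j\ge2$. For $u>1$, the left side is $\lambda$. For $u<-1$, the left side is at most $1$, while $\lambda|u|^s\ge|u|\ln\lambda$.

Let $J$ be $\{i:a_i>0\}$ or $\{i:a_i<0\}$, and let $\sigma=\pm1$. For each of these four choices, Lemma 2.1, (2.2) and $EX_i=0$ show that $Z=\prod_{i\in J}f(\sigma a_iX_i)$ satisfies
$$EZ\le\prod_{i\in J}\big(1+\lambda E|a_iX_i|^s\big)\le e^{\lambda V}=e.$$
If $|\sum_i a_iX_i|>2k$ and every $|a_iX_i|\le1$, then for one of the choices $\sigma\sum_{i\in J}a_iX_i>k$, and hence $Z>\lambda^k$. By Markov's inequality, each of the four events $\{Z>\lambda^k\}$ has probability at most $eV^k$. □

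**Definition 2.1** We call $\{X_n,n\ge1\}$ *stochastically dominated* by $X$ when, for some constant $C$,
$$P(|X_n|>t)\le CP(|X|>t),\qquad t\ge0,\ n\ge1.\tag{2.3}$$

Integrating (2.3) against $st^{s-1}\,dt$ gives $E|X_n|^s\le CE|X|^s$ for $s>0$.

## 3 Complete consistency in a nonparametric regression model with NSD errors

Let $g$ be an unknown real function on a compact set $A\subset\mathbb R^d$. At known points $x_{n1},\dots,x_{nn}\in A$ one observes
$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad 1\le i\le n,$$
where $(\varepsilon_{n1},\dots,\varepsilon_{nn})$ is distributed as the first $n$ terms of a sequence $\{\varepsilon_i,i\ge1\}$. Given nonrandom weights $W_{ni}(x)$, the value $g(x)$ is estimated by
$$g_n(x)=\sum_{i=1}^nW_{ni}(x)Y_{ni}.$$
Estimators of this form originate with Stone (1977). Georgiev (1988) studied them for fixed designs and independent errors, and Liang and Jing (2005) for negatively associated errors.

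Throughout this section, $x\in A$ is a fixed continuity point of $g$, and we write $W_{ni}=W_{ni}(x)$. Constants may depend on $x$ and on the tolerance $\epsilon$ below. The weights may have either sign, and the conditions on them are:

(a) $\sum_{i=1}^nW_{ni}\to1$;

(b) $\sup_n\sum_{i=1}^n|W_{ni}|<\infty$;

(c) $\sum_{i=1}^n|W_{ni}|\,|g(x_{ni})-g(x)|\,I(\|x_{ni}-x\|>a)\to0$ for each $a>0$.

We first remove the bias in the usual way. Given $\eta>0$, choose $a>0$ so that $|g(x')-g(x)|\le\eta$ whenever $x'\in A$ and $\|x'-x\|\le a$. By (a)–(c),
$$\Big|\sum_{i=1}^nW_{ni}g(x_{ni})-g(x)\Big|\le\sum_{i=1}^n|W_{ni}|\,|g(x_{ni})-g(x)|+|g(x)|\Big|\sum_{i=1}^nW_{ni}-1\Big|\le C\eta+o(1).$$
Thus the left side tends to zero, and $g_n(x)\to g(x)$ completely as soon as
$$\sum_{n=1}^\infty P\left(\Big|\sum_{i=1}^nW_{ni}\varepsilon_i\Big|>\epsilon\right)<\infty\quad\text{for all }\epsilon>0.\tag{3.1}$$

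Suppose that the errors are NSD with mean zero. For $\epsilon>0$, $k>0$ and $1\le s\le2$, Lemma 2.2 gives
$$P\left(\Big|\sum_{i=1}^nW_{ni}\varepsilon_i\Big|>\epsilon\right)\le\sum_{i=1}^nP(|a_{ni}\varepsilon_i|>1)+4eV_n^k,\tag{3.2}$$
where $a_{ni}=2kW_{ni}/\epsilon$ and $V_n=\sum_{i=1}^nE|a_{ni}\varepsilon_i|^s$. Each of the following theorems corresponds to a choice of $s$ and $k$.

**Theorem 3.1** *Suppose that $\{\varepsilon_i\}$ is NSD with mean zero and that (a)–(c) hold. If, for some $p>0$,*
$$\sup_iE|\varepsilon_i|^{\max(p,2)}<\infty\quad\text{and}\quad\sum_{n=1}^\infty\Big(\sum_{i=1}^nW_{ni}^2\Big)^{p/2}<\infty,$$
*then $g_n(x)\to g(x)$ completely.*

*Proof* The series remains convergent when $p$ is increased, so we may assume $p\ge2$. Take $s=2$ and $k=p/2$. By Markov's inequality and $\sum_i|W_{ni}|^p\le(\sum_iW_{ni}^2)^{p/2}$, both terms on the right of (3.2) are at most $C(\sum_iW_{ni}^2)^{p/2}$. This gives (3.1). □

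**Theorem 3.2** *Suppose that $\{\varepsilon_i\}$ is NSD with mean zero and that (a)–(c) hold. If, for some $0<p\le2$,*
$$\sup_iE|\varepsilon_i|^p<\infty\quad\text{and}\quad\sum_{n=1}^\infty\sum_{i=1}^n|W_{ni}|^p<\infty,$$
*then $g_n(x)\to g(x)$ completely.*

*Proof* For $p\le1$ the hypotheses cannot hold, since then $\sum_i|W_{ni}|^p\ge|\sum_iW_{ni}|^p\to1$. For $p>1$, take $s=p$ and $k=1$. The right side of (3.2) is at most $(1+4e)V_n\le C\sum_i|W_{ni}|^p$, which gives (3.1). □

We now come to the main theorem.

**Theorem 3.3** *Suppose that $\{\varepsilon_i\}$ is NSD with mean zero and is stochastically dominated by $X$, and that (a)–(c) hold. If, for some $r>0$,*
$$E|X|^{1+1/r}<\infty\quad\text{and}\quad\max_{1\le i\le n}|W_{ni}|=O(n^{-r}),$$
*then $g_n(x)\to g(x)$ completely.*

*Proof* Fix $\epsilon>0$. In (3.2) take $s=\min(2,1+1/r)$ and $k=2/(r(s-1))$. There is a constant $B$ such that, for all $n$,
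$$\sum_{i=1}^n|a_{ni}|\le B,\qquad\max_{1\le i\le n}|a_{ni}|\le Bn^{-r}.$$
Since $E|\varepsilon_i|^s\le CE|X|^s<\infty$, we have $V_n\le CB(Bn^{-r})^{s-1}$. Hence $V_n^k\le Cn^{-2}$, and the last term of (3.2) is summable.

For $t\ge0$, let $N(t)$ be the number of pairs $(n,i)$ with $|a_{ni}|t>1$. Each $n$ contributes at most $Bt$ pairs, and it contributes none unless $n<(Bt)^{1/r}$. Therefore $N(t)\le(Bt)^{1+1/r}$, and by stochastic domination,
$$\sum_{n=1}^\infty\sum_{i=1}^nP(|a_{ni}\varepsilon_i|>1)\le C\sum_{n=1}^\infty\sum_{i=1}^nP(|a_{ni}X|>1)=C\,EN(|X|)\le CE|X|^{1+1/r}<\infty.$$
This proves (3.1). □

**Remark 3.1** Counting functions of the weights such as $N$ are a classical device; see Jamison et al. (1965) and Pruitt (1966).

**Remark 3.2** The NSD assumption was used only through the conclusion of Lemma 2.1. That conclusion also holds for negatively (orthant) dependent variables; see Lagodowski (2014, Lemma 2.3). The proofs above therefore apply unchanged to such errors.

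## 4 The weak law of large numbers for NSD sequences

The remaining theorem of Shen et al. (2015) extends Feller's weak law. The classical truncation argument for it needs only Lemma 2.1.

**Theorem 4.1** *Let $\{X_n,n\ge1\}$ be NSD, with each $X_n$ distributed as $X$, and put $S_n=X_1+\dots+X_n$. If $\alpha>1/2$ and $nP(|X|>n^\alpha)\to0$, then*
$$n^{-\alpha}S_n-n^{1-\alpha}EXI(|X|\le n^\alpha)\xrightarrow{P}0.$$

*Proof* Put $U_{ni}=\max(-1,\min(n^{-\alpha}X_i,1))$ and $T_n=\sum_{i=1}^nU_{ni}$. Both
$$P(T_n\ne n^{-\alpha}S_n)\quad\text{and}\quad\big|ET_n-n^{1-\alpha}EXI(|X|\le n^\alpha)\big|$$
are at most $nP(|X|>n^\alpha)$, which tends to zero. By Chebyshev's inequality, it suffices to prove $\operatorname{Var}T_n\to0$.

Lemma 2.1, applied to $1+U_{ni}$ and $1+U_{nj}$, gives $\operatorname{Cov}(U_{ni},U_{nj})\le0$ for $i\ne j$. With $h(u)=u^{1/\alpha}P(|X|>u)$, it follows that
$$\operatorname{Var}T_n\le nEU_{n1}^2=2n\int_0^1tP(|X|>tn^\alpha)\,dt=2\int_0^1t^{1-1/\alpha}h(tn^\alpha)\,dt.$$
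For integers $m\ge0$ and $m^\alpha\le u<(m+1)^\alpha$, we have $h(u)\le(m+1)P(|X|>m^\alpha)$. Thus $h$ is bounded and tends to zero at infinity. Since $1-1/\alpha>-1$, the last integral tends to zero by dominated convergence. □
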